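\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\med}{med}

\title{\bf A Median Proof of the Sharp Bounds on Extrapolated Regression Discontinuity Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Okamoto and Ozaki derive sharp bounds on treatment effects away from the cutoff in two-cutoff regression discontinuity (RD) designs, first under monotonicity and then under an added smoothness restriction. Their proofs build a different counterfactual mean for each combination of assumptions. This paper proves both of their main theorems, with no extra conditions, from one short lemma. The counterfactual is the pointwise median of the true mean and two curves through the proposed value, one slow and one fast. Restrictions on increments pass to the median because all three functions obey them. Restrictions on levels pass to it because two of the three do.
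\end{abstract}

\noindent\textbf{Keywords:} Partial identification, regression discontinuity, shape restriction, sharpness

\section{Introduction}

An RD design identifies the treatment effect at the cutoff \citep{HTV}. Above the cutoff the untreated mean is missing, but a second group with a higher cutoff can supply information about it. \citet{OO}, henceforth OO, determine exactly how much information when untreated means are monotone in the running variable and ordered across groups (their Theorem 2.1), and when the gap between the groups is also Lipschitz (their Theorem 3.1).

Validity of these bounds is the easy part. The work lies in sharpness: for each value in the bounds, one needs an entire counterfactual mean that takes this value and obeys every restriction. OO use four piecewise constructions for the four cases that involve monotonicity, and verify each separately. The last of them also requires a family of envelope functions and a two-sided estimate of their increments.

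The point of this paper is that a function obeying every restriction is already available, namely the true mean $f^*$. It only has to be moved to the proposed value. We take a slow curve $\alpha$ and a fast curve $\beta$ through that value and set
\begin{equation}\label{eq:median}
f=\med(\alpha,\beta,f^*),
\end{equation}
where $\med$ selects the middle one of three numbers. Each of $\alpha$ and $\beta$ may violate the group ordering, the support bounds, or the known value at the cutoff. This does no harm unless both violate the same inequality at the same point.

This simplifies the proof in two ways. First, \eqref{eq:median} replaces all four constructions and is verified once. The curves do not depend on the direction of the group ordering or on the support bounds. Second, the envelope functions and their estimates are no longer needed. The saving is largest for the second theorem.

Section \ref{sec:mon} states the monotonicity theorem, Section \ref{sec:smooth} adds smoothness, and Section \ref{sec:concl} gives closing comments. Appendix \ref{app} contains the complete proofs, which rely on no result from the literature.

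\subsection*{Related Literature}

\citet{CKTV} extrapolate with multiple cutoffs by assuming a constant gap between the groups. \citet{Sun} and \citet{ZBI} weaken that assumption, and the Lipschitz version used below comes from the latter paper. \citet{HLSU} discuss other routes to extrapolation. Bounds from monotonicity and smoothness in other treatment models appear in \citet{MP} and \citet{KKKL}.

The closest work is OO, whose proofs are the only earlier ones we know of. Both theorems are theirs, and our validity argument follows theirs. Portions of our curves occur in their constructions, and they too invoke a feasible function when checking inequalities. The new step is to make that function part of the counterfactual itself.

The underlying tools are classical. Extremal curves through a point are the basis of the extension theorem of \citet{McShane}, which \citet{Zhang} uses to obtain sharp bounds for continuous treatments. The use of a majority operation, such as the median, to combine partial solutions goes back to \citet{BP}; see \citet{JCC} for its role in constraint satisfaction. Our contribution is its application to these bounds.

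\section{Sharp Bounds under Monotonicity Restrictions}\label{sec:mon}

\subsection{Setup}

A unit has running variable $X$ with support $\mathcal X$, cutoff $C\in\{\ell,h\}$ with $\ell<h$, and potential outcomes $Y(0),Y(1)$. We observe $X$, $C$, and $Y=Y(\mathbf 1\{X\ge C\})$. Put
\[
\mu_{d,c}(x):=\mathbb E[Y(d)\mid X=x,C=c],\qquad
\mu_c(x):=\mathbb E[Y\mid X=x,C=c].
\]
The target is $\tau_\ell(\bar x):=\mu_{1,\ell}(\bar x)-\mu_{0,\ell}(\bar x)$ at a fixed $\bar x\in(\ell,h)$. Its sharp identified set consists of its values in all models that satisfy the maintained assumptions and generate the observed distribution. As is implicit in OO, the support of $X$ in each group contains $I:=[\ell,h]$ and accumulates at $\ell$ from the left. Monotonicity is always meant in the weak sense.

\begin{assumption}[Continuity]\label{a:cont}
Every $\mu_{d,c}$ is continuous on $\mathcal X$.
\end{assumption}

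\begin{assumption}[Running-Variable Monotonicity]\label{a:rv}
On $[c,\infty)\cap\mathcal X$, the function $\mu_{0,c}$ is \textup{(i)} increasing for both $c$, or \textup{(ii)} decreasing for both $c$.
\end{assumption}

\begin{assumption}[Group Monotonicity]\label{a:gr}
Either \textup{(i)} $\mu_{0,\ell}\le\mu_{0,h}$ on $I$, or \textup{(ii)} $\mu_{0,\ell}\ge\mu_{0,h}$ on $I$.
\end{assumption}

By continuity, the data identify
\[
y:=\mu_{1,\ell}(\bar x)=\mu_\ell(\bar x),\qquad
m:=\mu_{0,\ell}(\ell)=\lim_{x\uparrow\ell}\mu_\ell(x),\qquad
g:=\mu_{0,h}|_I,
\]
the last because $g=\mu_h$ on $[\ell,h)$. The unknown is $f^*:=\mu_{0,\ell}|_I$, and $\tau_\ell(\bar x)=y-f^*(\bar x)$.

The \emph{support restriction} is that $Y(0)\in[M_1,M_2]$ almost surely. We allow $M_1=-\infty$ and $M_2=\infty$, so it may be vacuous. Infinite endpoints are excluded from all intervals.

\subsection{Identification Result}

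\begin{theorem}[OO, Theorem 2.1]\label{t:mon}
Maintain Assumptions \ref{a:cont} and \ref{a:rv}(i) and the support restriction.
\begin{description}
\item[(i)] With Assumption \ref{a:gr}(i), $\tau_\ell(\bar x)$ has sharp identified set
\[
\Big[\,y-\inf_{x\in[\bar x,h)}g(x),\quad y-m\,\Big].
\]
\item[(ii)] With Assumption \ref{a:gr}(ii), it has sharp identified set
\[
\Big[\,y-M_2,\quad \Big(y-\sup_{x\in[\ell,\bar x]}g(x)\Big)\wedge(y-m)\,\Big].
\]
\item[(iii)] If $g$ is also increasing, each of these sets is the intersection of the sharp sets under its two monotonicity assumptions taken one at a time. In case (i) it equals $[y-g(\bar x),\,y-m]$.
\end{description}
\end{theorem}

To see how the median works, consider case (i) and a proposed value $a$ of $f^*(\bar x)$. The bounds say that the constant function $\alpha\equiv a$ starts at or above $m$ and stays below $g$ to the right of $\bar x$. A sufficiently steep increasing curve $\beta$ through $(\bar x,a)$ starts at or below $m$ and stays below $g$ to the left of $\bar x$. The true mean has all four properties. Each property therefore holds for two of the three functions, and hence for their median.

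\begin{remark}[Use of the True Mean]
Sharpness asserts that certain models exist. The proof may therefore use $f^*$ even though it is unobserved. The bounds themselves do not involve it.
\end{remark}

\section{Sharp Bounds under an Added Smoothness Restriction}\label{sec:smooth}

\subsection{Identification Result}

\begin{assumption}[Smooth Bias]\label{a:sb}
For a known $B\ge0$, the gap $\mu_{0,h}-\mu_{0,\ell}$ is $B$-Lipschitz on $[\ell,\infty)\cap\mathcal X$.
\end{assumption}

Let $\tau^{\mathtt{CB}}:=y-g(\bar x)+g(\ell)-m$ be the effect implied by a constant gap. For $s\le t$ in $I$, let
\[
V(s,t):=\sup_{s=x_0\le\cdots\le x_K=t}\ \sum_{k=1}^K\big[g(x_k)-g(x_{k-1})-B(x_k-x_{k-1})\big]_+,
\]
the supremum being over all finite partitions. OO denote $B$ and $V$ by $B_h$ and $V^+_{B_h}$.

\begin{theorem}[OO, Theorem 3.1]\label{t:smooth}
Maintain Assumptions \ref{a:cont} and \ref{a:sb}.
\begin{description}
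\item[(i)] With no other restriction, $\tau_\ell(\bar x)$ has sharp identified set
\[
\big[\,\tau^{\mathtt{CB}}-B(\bar x-\ell),\quad \tau^{\mathtt{CB}}+B(\bar x-\ell)\,\big].
\]
\item[(ii)] With Assumptions \ref{a:rv}(i) and \ref{a:gr}(i) and the support restriction, it has sharp identified set
\[
\Big[\{\tau^{\mathtt{CB}}-B(\bar x-\ell)\}\vee\sup_{x\in[\bar x,h)}\{y-g(x)+V(\bar x,x)\},\quad y-m-V(\ell,\bar x)\Big].
\]
\item[(iii)] With Assumptions \ref{a:rv}(i) and \ref{a:gr}(ii) and the support restriction, it has sharp identified set
\begin{align*}
\Big[&\{\tau^{\mathtt{CB}}-B(\bar x-\ell)\}\vee\sup_{x\in[\bar x,h)}\{y-M_2+V(\bar x,x)\},\\
&\qquad\{y-m-V(\ell,\bar x)\}\wedge\inf_{x\in[\ell,\bar x]}\{y-g(x)-V(x,\bar x)\}\Big].
\end{align*}
\end{description}
\end{theorem}

In parts (ii) and (iii), only the two curves change. The slowest permitted curve now has increments $V$, and the fastest has the increments of $g(x)+Bx$. The versions of both theorems for decreasing means follow by a change of sign; see Appendix \ref{app:dec}.

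\subsection{Numerical Illustration}

Consider OO's example for part (ii), in which $\ell=0$, $\bar x=1<h$, $g(x)=e^x$, $m=0$, and $B=2$. The attainable values of $f^*(1)$ form the interval $[e-4+2\log2,\ e]$. Suppose that the true mean is $f^*(x)=e^x-1$ and that we wish to attain $a=e$. The lower of the two curves is $e^x-2|x-1|$, and the higher lies above $f^*$. Thus \eqref{eq:median} gives
\[
f(x)=e^x-\min\{1,\,2|x-1|\}.
\]
The median lifts the true mean near $\bar x$ until it touches $g$, and leaves it unchanged elsewhere.

\section{Conclusion}\label{sec:concl}

The monotonicity, smoothness, and support assumptions in these theorems each bound either a value of the missing mean or a difference of two values. Medians preserve both kinds of bound. Consequently, a proposed value is attainable as soon as the slow and fast curves through it never fail the same inequality, and the endpoints found by OO record this condition.

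\appendix

\section{Proofs of the Main Results}\label{app}

\subsection{Feasible Functions and the Median}

Call a continuous $f:I\to\mathbb R$ \emph{feasible} if $f(\ell)=m$ and the maintained restrictions hold on $I$ with $f$ in place of $\mu_{0,\ell}$. For the support restriction, this means $M_1\le f\le M_2$. Every model consistent with the assumptions and the data yields a feasible function. In particular, $f^*$ is feasible.

Conversely, given a feasible $f$, redefine $Y(0)$ for treated units only: set it to $f(X\wedge h)$ in group $\ell$ and to $g(h)$ in group $h$. The observed data do not change. The new untreated means equal $f$ and $g$ on $I$, are unchanged below $\ell$, and are constant from $h$ on, so the maintained assumptions hold. Hence the sharp identified set is
\[
\{y-f(\bar x): f\text{ is feasible}\}.
\]

Now maintain Assumptions \ref{a:rv}(i) and \ref{a:gr} and the support restriction. Put $(L,U):=(M_1,g)$ under Assumption \ref{a:gr}(i) and $(L,U):=(g,M_2)$ under Assumption \ref{a:gr}(ii). Since $M_1\le g\le M_2$, feasibility consists of two conditions.
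\begin{description}
\item[Shape:] $f$ is continuous and increasing, and $g-f$ is $B$-Lipschitz if Assumption \ref{a:sb} is maintained.
\item[Level:] $f(\ell)=m$ and $L\le f\le U$.
\end{description}

\begin{lemma}\label{l:med}
Let $\alpha$ and $\beta$ satisfy the shape condition, with $\alpha(\bar x)=\beta(\bar x)=a$. Suppose that
\begin{align}
&\alpha(\ell)\ge m,\qquad \alpha\ge L\ \text{ on }[\ell,\bar x],\qquad \alpha\le U\ \text{ on }[\bar x,h],\label{eq:slow}\\
&\beta(\ell)\le m,\qquad \beta(s)-g(s)\le a-g(\bar x)\le\beta(t)-g(t)\ \text{ for }s\le\bar x\le t.\label{eq:fast}
\end{align}
Then $f:=\med(\alpha,\beta,f^*)$ is feasible and $f(\bar x)=a$.
\end{lemma}

\begin{proof}
The median is continuous, is increasing in each argument, and commutes with adding a common constant. So $f$ is continuous, and $f(t)-f(s)$ lies between the least and the greatest of the corresponding increments of $\alpha,\beta,f^*$. Apart from continuity, the shape condition only confines each increment to an interval, so $f$ inherits it.

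By \eqref{eq:slow}, $L(\bar x)\le a\le U(\bar x)$. It follows that $\beta\le U$ on $[\ell,\bar x]$ and $\beta\ge L$ on $[\bar x,h]$: use \eqref{eq:fast} when the bound is $g$, and monotonicity of $\beta$ when it is constant. Thus each of the inequalities
\[
f(\ell)\ge m,\qquad f(\ell)\le m,\qquad f(x)\ge L(x),\qquad f(x)\le U(x)
\]
holds with $f^*$ in place of $f$, and also with one of $\alpha,\beta$ in place of $f$. A bound obeyed by two of three numbers is obeyed by their median, so $f$ satisfies the level condition. Finally, $f(\bar x)=\med(a,a,f^*(\bar x))=a$.
\end{proof}

\subsection{Proofs of Theorems}

\begin{proof}[Proof of Theorem \ref{t:mon}]
\emph{Parts (i) and (ii).} Take $\alpha\equiv a$. Then \eqref{eq:slow} reads
\begin{equation}\label{eq:range1}
m\vee\sup_{[\ell,\bar x]}L\ \le\ a\ \le\ \inf_{[\bar x,h]}U.
\end{equation}
Since $m\ge M_1$ and $g$ is continuous at $h$, this says exactly that $y-a$ lies in the stated set.

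For validity, let $f$ be feasible with $f(\bar x)=a$. Then $f\le\alpha$ on $[\ell,\bar x]$ and $f\ge\alpha$ on $[\bar x,h]$, which gives \eqref{eq:slow}.

For sharpness, assume \eqref{eq:range1}. Let $\lambda$ be the line through $(\ell,m)$ and $(\bar x,a)$, which is increasing. For $r\ge0$ put
\[
\omega(r):=\max\{|g(z)-g(\bar x)|:z\in I,\ |z-\bar x|\le r\},\qquad \omega(-r):=-\omega(r).
\]
This function is increasing, and it is continuous because $g$ is uniformly continuous. So $\beta(x):=\lambda(x)+\omega(x-\bar x)$ is continuous and increasing, with $\beta(\bar x)=a$, $\beta(\ell)\le m$, and $|\beta(x)-a|\ge|g(x)-g(\bar x)|$. Hence \eqref{eq:fast} holds, and Lemma \ref{l:med} applies.

\emph{Part (iii).} Under Assumption \ref{a:rv}(i) without group monotonicity, $a$ must lie in $[m,M_2]$, and $\lambda\wedge a$ attains each such value. Under Assumption \ref{a:gr} without running-variable monotonicity, $a$ must lie in $[L(\bar x),U(\bar x)]$, and $\med(L,\lambda,U)$ attains each such value. If the identified function $g$ is increasing, \eqref{eq:range1} becomes $m\vee L(\bar x)\le a\le U(\bar x)$. This is the intersection of the two intervals.
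\end{proof}

\begin{proof}[Proof of Theorem \ref{t:smooth}]
\emph{Part (i).} The difference $\tau_\ell(\bar x)-\tau^{\mathtt{CB}}$ is the increment of $g-f^*$ over $[\ell,\bar x]$, so its absolute value is at most $B(\bar x-\ell)$. The feasible functions $m+g(x)-g(\ell)-\theta(x-\ell)$ with $|\theta|\le B$ attain every such difference.

\emph{Parts (ii) and (iii).} Put $W(s,t):=g(t)-g(s)+B(t-s)$. The shape condition is equivalent to
\[
[g(t)-g(s)-B(t-s)]_+\le f(t)-f(s)\le W(s,t)\qquad\text{for all }s\le t,
\]
since these inequalities force continuity. Summing the left inequality over partitions shows that it is also equivalent to
\begin{equation}\label{eq:VW}
V(s,t)\le f(t)-f(s)\le W(s,t)\qquad\text{for all }s\le t.
\end{equation}
Taking $f=f^*$ gives $V\le W$. Moreover, $V(r,t)=V(r,s)+V(s,t)$ for $r\le s\le t$, because inserting $s$ in a partition cannot lower the sum. Therefore
\[
\alpha(x):=a+V(\ell,x)-V(\ell,\bar x),\qquad
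\beta(x):=a+g(x)-g(\bar x)+B(x-\bar x)
\]
have increments $V$ and $W$, respectively, and both satisfy \eqref{eq:VW}.

If $f$ is feasible with $f(\bar x)=a$, then \eqref{eq:VW} gives $\beta\le f\le\alpha$ on $[\ell,\bar x]$ and $\alpha\le f$ on $[\bar x,h]$. So \eqref{eq:slow} holds and $\beta(\ell)\le m$. Conversely, these conditions make $a$ attainable by Lemma \ref{l:med}, because $\beta-g$ is increasing. Written out, they are
\begin{equation}\label{eq:range2}
\begin{aligned}
a&\ge\{m+V(\ell,\bar x)\}\vee\sup_{x\in[\ell,\bar x]}\{L(x)+V(x,\bar x)\},\\
a&\le\{m+W(\ell,\bar x)\}\wedge\inf_{x\in[\bar x,h]}\{U(x)-V(\bar x,x)\}.
\end{aligned}
\end{equation}
Subtracting from $y$ gives the stated sets. Indeed, $y-m-W(\ell,\bar x)=\tau^{\mathtt{CB}}-B(\bar x-\ell)$; the point $x=h$ can be omitted by continuity of $g$ and $\alpha$; and when $L=M_1\le m$, the supremum is at most $m+V(\ell,\bar x)$.
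\end{proof}

\subsection{Results for Decreasing Means}\label{app:dec}

Under Assumption \ref{a:rv}(ii), apply the preceding proofs to the outcomes $-Y(0)$ and $-Y(1)$. This replaces $(g,m,a,L,U)$ by $(-g,-m,-a,-U,-L)$. By \eqref{eq:range1}, the sharp identified set consists of the values $y-a$ with
\[
\sup_{[\bar x,h]}L\ \le\ a\ \le\ m\wedge\inf_{[\ell,\bar x]}U,
\]
and the intersection statement of Theorem \ref{t:mon}(iii) holds when $g$ is decreasing. If Assumption \ref{a:sb} is added, let $V^-$ be $V$ computed from $-g$. By \eqref{eq:range2}, the conditions become
\begin{align*}
a&\ge\{m+g(\bar x)-g(\ell)-B(\bar x-\ell)\}\vee\sup_{x\in[\bar x,h]}\{L(x)+V^-(\bar x,x)\},\\
a&\le\{m-V^-(\ell,\bar x)\}\wedge\inf_{x\in[\ell,\bar x]}\{U(x)-V^-(x,\bar x)\}.
\end{align*}
The two choices of $(L,U)$ give Theorems A.1 and A.2 of OO.

\end{document}
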